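# Which Regularizers Admit a Representer Theorem for Metric and Preference Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Morteza showed that when a Mahalanobis metric $A$ and an ideal point $u$ are learned together in a Hilbert space, the penalty $\|u\|_A^2$ yields a representer theorem and the usual penalty $\|u\|^2$ does not. We determine every lower semicontinuous penalty that yields one, for any number of users sharing the metric. For one user, these are exactly the nondecreasing functions of the magnitudes of the positive and negative eigenvalues of the operators $A-I+t\,Au\otimes Au$, $t\in\mathbb R$. The key step is a converse of Cauchy interlacing for a symmetric matrix together with prescribed vectors. It extends the Fan–Pall theorem and holds under a sharp codimension bound. We also classify penalties of the form $R(A)+g(u)$. No finite penalty on the metric can repair $\|u\|^2$. Logarithmic growth in $u$ can be repaired, and this forces $R$ to contain a reverse LogDet divergence, with a sharp constant.

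## 1 Introduction

Ideal point models explain a user's choices by distance: of two items, the user prefers the one nearer to an unknown point $u$. The distance is usually unknown too, and is learned from the same comparisons [XD20, CMVN22]. To use such a model with a kernel, one needs a representer theorem, which confines the optimization to the span of the observed items.

Morteza [Mor25] gave the first such theorem for this task. It rests on the observation that comparisons are preserved when $u$ is projected onto the span of the items orthogonally for the learned metric $A$. This projection decreases $\|u\|_A$, but it can increase $\|u\|$. Thus one natural regularizer works and another fails. In this paper we ask which regularizers $\Omega(A,u)$ work.

For a single vector, the answer is the nondecreasing functions of the norm [AMP09, DS12]. Here the metric and the ideal point are reduced together, and a saving on one can pay for a loss on the other. We must therefore find all monotone invariants of the pair. Our contributions are as follows.

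- We determine which metrics and ideal points can be obtained by restricting a given model to a subspace (Theorem 1). The criterion is eigenvalue interlacing for a family of low-rank perturbations.
- We classify all lower semicontinuous regularizers that admit a representer theorem (Theorem 2). No convexity, smoothness or invariance is assumed. Necessity already follows from the hinge loss alone.
- We classify the regularizers that penalize the metric and the ideal points separately (Theorem 3). This gives the exact price of using the ambient norm.
- As an application, we show that $\langle A^pu,u\rangle$ works exactly for $1\le p\le2$, and we identify the invariance that singles out $\|u\|_A^2$ (Theorem 5 and Corollary 6).

Section 2 formulates the problem. Section 3 studies restrictions, Section 4 states the classifications, and Section 5 puts them in kernel form. Section 6 discusses related work and Section 7 concludes. Proofs and background are in the appendix.

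## 2 Metric and Preference Learning with a General Regularizer

Throughout, $\mathcal H$ is a real infinite-dimensional Hilbert space. The letter $V$ denotes a finite-dimensional subspace, and $P_V$ is its orthogonal projection. As in [Mor25], $\mathcal F_{\mathcal H}$ is the set of bounded self-adjoint operators with $A\succeq\varepsilon I$ for some $\varepsilon>0$, and $\|x\|_A^2=\langle Ax,x\rangle$.

**The Learning Problem.** Fix a number $K\ge1$ of users. A *model* is a pair $\theta=(A,U)$, where $A\in\mathcal F_{\mathcal H}$ and $U:\mathbb R^K\to\mathcal H$ has the ideal points $u_1,\dots,u_K$ as columns. A comparison consists of a user $k$, two items $x,x'\in\mathcal H$ and a label $y\in\{\pm1\}$. Comparisons may be repeated. Given $N$ of them, a loss $\ell$ and $\lambda>0$, we minimize

$$
\frac1N\sum_{i=1}^N\ell\big(\|x_i-u_{k_i}\|_A^2-\|x_i'-u_{k_i}\|_A^2,\;y_i\big)+\lambda\,\Omega(A,U).\tag{R}
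$$

The first argument of $\ell$ is the *score* of the comparison.

**Definition 1.** A *regularizer* is a map $\Omega$ from models to $[0,\infty]$ that is lower semicontinuous in the following sense. If $A_\alpha\to A$ strongly, $U_\alpha\to U$ in norm, and the spectra of the $A_\alpha$ stay in a compact subset of $(0,\infty)$, then $\Omega(A,U)\le\liminf\Omega(A_\alpha,U_\alpha)$.

Let $\mathcal M_V$ be the set of models with $A=I$ on $V^\perp$ and all $u_k\in V$. If $x_1,\dots,x_m$ span $V$, these are the models of the form

$$
A=I+\sum_{i,j}a_{ij}\,x_i\otimes x_j,\qquad u_k=\sum_i b_{ik}\,x_i.\tag{1}
$$

**Definition 2.** A regularizer *admits a representer theorem* for $\ell$ if, for every data set and every $\lambda>0$, the infimum of (R) equals its infimum over $\mathcal M_V$, where $V$ is the span of the items. It is *admissible* if this holds for every loss.

**Remark 1.** There is a practical reason to look beyond $\|u\|_A^2$. Suppose that $K=1$ and the distinct items are linearly independent, as they are for the Gaussian kernel. Given $(A,u)$, choose $A'$ so that the items are $A'$-orthogonal and each satisfies $\|x\|_{A'}^2=\|x-u\|_A^2+1$. Then $(A',0)$ has the same scores and zero penalty. Hence every minimizer has $u=0$, and the value of $\lambda$ has no effect. An effective regularizer must also charge for the metric.

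## 3 Mahalanobis Restrictions with Ideal Points

We use the *coordinates*

$$X=A-I,\qquad W=AU,$$

and write $w_k=Au_k$. As observed in [CMVN22], the score is affine in these variables. It equals

$$\langle Ax,x\rangle-\langle Ax',x'\rangle-2\langle w_k,x-x'\rangle.$$

The *restriction* $\theta_V=(A_V,U_V)\in\mathcal M_V$ is the model with coordinates $X_V=P_VXP_V$ and $W_V=P_VW$. It has the same scores as $\theta$ for items in $V$. Its metric is the Mahalanobis restriction of [Mor25], extended by the identity. Its ideal points are the $A$-orthogonal projections of the $u_k$ onto $V$.

Our first theorem describes, up to isometry, the restrictions of a given finite-dimensional model. For a symmetric matrix $Y$, let $\mu_j(Y)$ be its $j$-th largest eigenvalue. Let $\nu_+(Y)$, $\nu_-(Y)$ and $\nu_0(Y)$ count its positive, negative and zero eigenvalues.

**Theorem 1 (Interlacing with prescribed vectors).** *Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ be symmetric, and let $W\in\mathbb R^{n\times K}$ and $Z\in\mathbb R^{m\times K}$. If $n-m\ge K+1$, the following are equivalent.*

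*(a) There is $Q\in\mathbb R^{n\times m}$ with $Q^\top Q=I$, $Q^\top AQ=B$ and $Q^\top W=Z$.*

*(b) For every symmetric $T\in\mathbb R^{K\times K}$, every $j\le m$ and both signs,*

$$\mu_j\big(\pm(B+ZTZ^\top)\big)\le\mu_j\big(\pm(A+WTW^\top)\big).$$

*(c) For every real $z$ outside the spectra of $A$ and $B$, and both signs,*

$$\nu_\pm(\Delta(z))\le\nu_\pm(A-z)-\nu_\pm(B-z),$$

*where $\Delta(z)=W^\top(A-z)^{-1}W-Z^\top(B-z)^{-1}Z$.*

*Proof.* See Appendix A.1. ∎

**Remark 2.** With no vectors, this is the theorem of Fan and Pall [FP57]. The bound on $n-m$ is sharp for every $K\ge1$. To see this, take $m=1$, $n=K+1$ and

$$A=\operatorname{diag}(1,3,\dots,3),\quad W=(e_1+e_2,\,e_3,\dots,e_{K+1}),\quad B=2,\quad Z=(1,0,\dots,0).$$

Condition (a) would require $Q_1^2=Q_2^2=\frac12$ and $Q_1+Q_2=1$, which is impossible. However, the complex unit vector $(\frac{1+i}2,\frac{1-i}2,0,\dots,0)^\top$ satisfies the Hermitian version of (a), so (b) holds.

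For a bounded self-adjoint operator $Y$ on $\mathcal H$, put

$$
\mu_j(Y)=\sup_{\dim E=j}\ \min_{x\in E,\ \|x\|=1}\langle Yx,x\rangle,\qquad \mu_j^\pm(Y)=\max\{0,\mu_j(\pm Y)\}.
$$

For compact $Y$, the numbers $\mu_j^\pm(Y)$ are the magnitudes of its positive and negative eigenvalues, padded with zeros.

**Definition 3.** The *spectral profile* $\Lambda(\theta)$ is the family of numbers

$$\Lambda_j^\pm(\theta;T)=\mu_j^\pm(X+WTW^*),$$

indexed by $j\ge1$, the sign, and the symmetric $K\times K$ matrices $T$. Profiles are ordered entrywise.

## 4 Converse Representer Theorems for Metric and Preference Learning

**General Regularizers.** The profile is a complete list of monotone invariants.

**Theorem 2 (Classification of regularizers).** *For a regularizer $\Omega$, the following are equivalent.*

*(i) $\Omega$ is admissible.*

*(ii) $\Omega$ admits a representer theorem for at least one of the hinge, logistic and squared losses.*

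*(iii) $\Omega(\theta_V)\le\Omega(\theta)$ for every $\theta$ and $V$.*

*(iv) $\Omega(\theta)=h(\Lambda(\theta))$ for a nondecreasing function $h$.*

*Proof.* See Appendix A.2. ∎

**Remark 3.** The main content is the implication (iii)⇒(iv). By (iii), whenever (R) has a minimizer, it has one of the form (1). The proof also applies to metric learning from triplets, with $K=0$ and with triplets anchored at the origin in place of comparisons. The admissible regularizers for that task are the nondecreasing functions of the numbers $\mu_j^\pm(A-I)$.

**Separate Penalties on the Metric and the Ideal Points.** Let $\sigma(a)=a^{-1}-1+\log a$, and define

$$
S(A)=\sum_{j\ge1}\Big[\sigma\big(1+\mu_j^+(A-I)\big)+\sigma\big(1-\mu_j^-(A-I)\big)\Big]\in[0,\infty].
$$

If $A-I$ has finite rank, then $S(A)=\operatorname{tr}(A^{-1}-I)+\log\det A$. This is the LogDet divergence used in [JKDD12] with its two arguments reversed. For a positive semidefinite matrix $G$, let $\det_+G$ be the product of its nonzero eigenvalues.

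**Theorem 3 (Separate penalties).** *Let $\Omega(A,U)=R(A)+g(U)$ be a regularizer with $R,g\ge0$. Assume that $g$ is finite, and that $R(A)$ is finite whenever $A-I$ has finite rank. Then $\Omega$ is admissible if and only if there is $c\in[0,\infty)$ with both of the following properties.*

*(a) $g(U)=\gamma(U^*U)$, where $\gamma$ is nondecreasing in the semidefinite order and*

$$\gamma(G')-\gamma(G)\le c\,\log\frac{\det_+G'}{\det_+G}\qquad\text{whenever }G\preceq G'\text{ have equal rank}.$$

*(b) $R=cS+R_0$, where $R_0\ge0$ is a nondecreasing function of the numbers $\mu_j^\pm(A-I)$. Here $0\cdot\infty=0$.*

*Proof.* See Appendix A.3. ∎

**Corollary 4.** *For $p>0$, no $R$ as above makes $R(A)+\sum_k\|u_k\|^p$ admissible. For $\beta\ge0$, the regularizer*

$$\log\det(I+U^*U)+\beta\,S(A)$$

*is admissible exactly when $\beta\ge1$. If $S$ is replaced by $\|A-I\|_{\mathrm{HS}}^2$ or by $\operatorname{tr}(A-I-\log A)$, no $\beta$ works.*

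*Proof.* Condition (a) allows only logarithmic growth along rays, which gives the first claim. The function $\gamma(G)=\log\det(I+G)$ satisfies (a) with $c=1$, because $\det(I+G^{-1})$, computed on the common range, is nonincreasing. Large $G$ shows that no smaller $c$ works. So (b) forces $R\ge S$, and $R=\beta S$ suffices for $\beta\ge1$. The last two choices violate $R\ge S$ as one eigenvalue of $A$ tends to $0$. ∎

**Two Illustrative Examples.** Take the metric $A=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ from [Mor25], with $V=\operatorname{span}\{e_1\}$ and $u=(t,t)^\top$. The restriction has metric $I$ and ideal point $(2t,0)^\top$. The penalty $\|u\|^2$ grows by $2t^2$, which no fixed saving on the metric can offset. The penalty $\log(1+\|u\|^2)$ grows by less than $\log2$, while $S$ falls from $1$ to $0$.

An admissible regularizer need not even increase with $u$ along rays. By Theorem 2, $\|A-I-\frac14Au\otimes Au\|_{\mathrm{HS}}^2$ is admissible. For a unit vector $e$ and $A=I+e\otimes e$, it equals $1$ at $u=0$ and $0$ at $u=e$.

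**Penalties on a Single Ideal Point.** Let $K=1$. Call $\Omega$ a *moment regularizer* if it depends only on the numbers $\langle A^ju,u\rangle$, $j\ge0$. Both $\|u\|^2$ and $\|u\|_A^2$ are of this kind. Define the *gain curve*

$$
\Gamma_\theta(t)=\max_{x\in\mathcal H}\big\{\|u\|_A^2-\|x-u\|_A^2-t\|x\|^2\big\}=\langle(A+t)^{-1}w,w\rangle,\qquad t\ge0.\tag{2}
$$

This is the most the user can gain by exchanging the item $0$ for an item $x$ at price $t\|x\|^2$.

**Theorem 5.** *A moment regularizer is admissible if and only if it is a nondecreasing function of the gain curve.*

**Corollary 6.** *(a) Let $f:(0,\infty)\to[0,\infty)$ be continuous. Then $\langle f(A)u,u\rangle$ is admissible if and only if*

$$f(a)=a^2\int_{[0,\infty]}\frac{1+t}{a+t}\,d\varrho(t)$$

*for a finite positive measure $\varrho$. In particular, $\langle A^pu,u\rangle$ is admissible exactly for $1\le p\le2$.*

*(b) An admissible moment regularizer that is invariant under the changes of units $(A,u)\mapsto(s^{-2}A,su)$, $s>0$, is a nondecreasing function of $\|u\|_A^2$.*

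*Proof.* Both results are proved in Appendix A.4. ∎

## 5 Kernelized Form of Admissible Regularizers

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $\kappa$. Take items $x_i=\kappa(s_i,\cdot)$ with Gram matrix $G$.

**Proposition 7.** *For every admissible regularizer, (R) reduces to a problem in the matrices $a=a^\top$ and $b$ of (1) that depends on the items only through $G$.*

*Proof.* Let $\Phi$ have columns $x_i$, and put $\tilde b=(I+aG)b$. Then $X=\Phi a\Phi^*$ and $W=\Phi\tilde b$. The nonzero eigenvalues of $X+WTW^*$ are those of $(a+\tilde bT\tilde b^\top)G$. They determine whether $A$ is positive and, by Theorem 2, they determine $\Omega$. For any input $s$, put $v=(\kappa(s,s_i))_i$. Then

$$\|\kappa(s,\cdot)-u_k\|_A^2=\kappa(s,s)+v^\top av-2(v^\top\tilde b)_k+\|u_k\|_A^2,$$

and the last term cancels in every score. ∎

**Remark 4.** Our sufficient conditions apply to each kernel. As in [DS12], the necessary conditions let the items range over all of $\mathcal H$. They characterize the regularizers that work for every feature map.

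## 6 Related Works

**Converse Representer Theorems.** Argyriou, Micchelli and Pontil [AMP09] characterized differentiable regularizers of a vector and of several vectors. Dinuzzo and Schölkopf [DS12] treated lower semicontinuous regularizers of a vector, and Argyriou and Dinuzzo [AD14] gave an abstract monotonicity criterion. Our equivalence of (i)–(iii) follows the pattern of these works. The use of many small projections in Lemma 9 comes from [DS12], and semidefinite monotonicity in $U^*U$ appears in [AMP09]. These works do not identify the invariants of an operator and vectors compressed together.

**Metric and Preference Learning.** Jain, Kulis, Davis and Dhillon [JKDD12] kernelized metric learning for LogDet and other spectral penalties, without ideal points. Morteza [Mor25] treated the simultaneous task with the penalty $\|u\|_A^2$. We know of no earlier classification for that task.

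**Pairs of Quadratic Forms.** We prove Theorem 1 by reducing it to finding a subspace on which two quadratic forms vanish. The criterion for this, Lemma 8, combines theorems of Witt [Wit37] and Amer [Am76], and we do not claim it as new. See [JS24] for linear spaces on real intersections of two quadrics, and [LS08] for the Hermitian analogue. To our knowledge, the extension of Fan–Pall to prescribed vectors is new.

**Interpolation of Hilbert Spaces.** The gain curve is a form of the quadratic Peetre functional. Theorem 5 is the counterpart for regularizers of Ameur's theorem on Hilbert couples [Ame03], which describes interpolation norms by monotonicity in that functional. Corollary 6(a) corresponds to Donoghue's description of quadratic interpolation norms [Don67]. Both concern the special case in which the metric carries no penalty of its own. We derive them from Theorem 1.

## 7 Conclusion

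A joint penalty on a metric and its ideal points admits a representer theorem exactly when it is monotone in the spectral profile. The penalty $\|u\|_A^2$ is singled out among moment regularizers by its independence of units. When the two parts are penalized separately, the ambient norm can enter with at most logarithmic growth, and only together with a reverse LogDet term. We have not determined whether one fixed kernel allows further regularizers, or what happens when users have different metrics.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 1

**Lemma 8 (Witt, Amer).** *Let $\phi,\psi$ be symmetric bilinear forms on a real vector space $\mathcal N$ of finite dimension at least $2m+1$. Suppose that*

$$\nu_\pm(\phi-z\psi)+\nu_0(\phi-z\psi)\ge m$$

*for both signs and all but finitely many real $z$. Then $\phi$ and $\psi$ both vanish on some $m$-dimensional subspace.*

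*Proof.* Regard $q=\phi-z\psi$ as a form over the field $\mathbb R(z)$. We first find an $m$-dimensional subspace over this field on which $q$ vanishes. Let $r$ be the dimension of the radical of $q$. We may assume $r<m$.

The nondegenerate part of $q$ has dimension at least $2(m-r)+1$. All but finitely many of its real specializations have at least $m-r$ eigenvalues of each sign. After fewer than $m-r$ hyperbolic planes have been split off, the remaining form therefore has dimension at least three and is indefinite at all but finitely many real points. By Witt's theorem (B.4), it contains another hyperbolic plane. We obtain $m-r$ such planes. The radical and one null vector from each plane span the desired subspace.

We now pass to a real subspace. This step is Amer's theorem, and we include a proof by the Cassels–Pfister descent. Among all $m$-tuples of polynomial vectors $p_1,\dots,p_m$ that are independent over $\mathbb R(z)$ and satisfy $q(p_i,p_j)=0$ for all $i,j$, choose one minimizing $\sum_i d_i$, where $d_i=\deg p_i$. Write

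$$p_i=l_iz^{d_i}+s_iz^{d_i-1}+\cdots,$$

with $s_i=0$ if $d_i=0$.

Minimality has the following consequence. *If $(p_i')$ is any such tuple with $\deg p_i'\le d_i$, then the coefficients $l_i'$ of $z^{d_i}$ in $p_i'$ are independent.* Indeed, suppose $\sum c_il_i'=0$ nontrivially. Choose $j$ with $d_j$ maximal subject to $c_j\ne0$. Replacing $p_j'$ by $\sum_i c_iz^{d_j-d_i}p_i'$ gives a tuple of total degree less than $\sum_i d_i$. In particular, the $l_i$ are independent.

The two highest coefficients of $q(p_i,p_j)=0$ give

$$\psi(l_i,l_j)=0,\qquad \phi(l_i,l_j)=\psi(s_i,l_j)+\psi(l_i,s_j).\tag{3}$$

Suppose that $l=\sum c_il_i$ has $\phi(l,l)\ne0$. Then $q(l,l)=\phi(l,l)$ is a nonzero constant, so reflection in $l$ gives another polynomial tuple of the same kind:

$$p_i'=p_i-2\,\frac{q(p_i,l)}{\phi(l,l)}\,l.$$

By (3), $q(p_i,l)$ has degree at most $d_i$, and its coefficient of $z^{d_i}$ is $\beta_i=\phi(l_i,l)-\psi(s_i,l)$. Again by (3), $\sum c_i\beta_i=\phi(l,l)/2$. Hence $\sum c_il_i'=l-l=0$, a contradiction. So both forms vanish on the span of the $l_i$. ∎

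*Proof of Theorem 1.* **(a)⇒(b).** We have $B+ZTZ^\top=Q^\top(A+WTW^\top)Q$, so Cauchy interlacing applies.

**(b)⇒(c).** Write $A_z=A-z$ and $B_z=B-z$. Put $M=W^\top A_z^{-1}W$ and $M'=Z^\top B_z^{-1}Z$. By (b),

$$\nu_\pm(B_z+ZTZ^\top)\le\nu_\pm(A_z+WTW^\top)\qquad\text{for all }T.$$

For an invertible symmetric $C$, take both Schur complements in $\left(\begin{smallmatrix}A_z&W\\W^\top&C\end{smallmatrix}\right)$. By (B.2),

$$\nu_\pm(A_z)+\nu_\pm(C-M)=\nu_\pm(C)+\nu_\pm(A_z-WC^{-1}W^\top).$$

The same identity holds for $B_z,Z,M'$. Taking $T=-C^{-1}$ gives

$$\nu_\pm(B_z)+\nu_\pm(C-M')\le\nu_\pm(A_z)+\nu_\pm(C-M).$$

Choose $C=M\mp\varepsilon I$ with $\varepsilon>0$ small. Then $\nu_\pm(C-M)=0$ and $\nu_\pm(C-M')=\nu_\pm(\Delta(z))$. This is (c).

**(c)⇒(a).** On $\mathbb R^n\oplus\mathbb R^m$ consider the forms $\phi=A\oplus(-B)$ and $\psi=I\oplus(-I)$, and the subspace

$$\mathcal N=\{(x,y):W^\top x=Z^\top y\}.$$

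Its dimension is at least $n+m-K\ge2m+1$. For $z$ outside the two spectra, $q=\phi-z\psi$ is nondegenerate, and $\mathcal N$ is the $q$-orthogonal complement of

$$\mathcal R=\{(A_z^{-1}W\xi,\ B_z^{-1}Z\xi):\xi\in\mathbb R^K\}.$$

The value of $q$ on the displayed vector is $\xi^\top\Delta(z)\xi$, so $\nu_\pm(q|_{\mathcal R})=\nu_\pm(\Delta(z))$. By (B.3) and (c),

$$
\nu_\pm(q|_{\mathcal N})+\nu_0(q|_{\mathcal N})=\nu_\pm(A_z)+\nu_\mp(B_z)-\nu_\pm(\Delta(z))\ge\nu_\pm(B_z)+\nu_\mp(B_z)=m.
$$

Lemma 8 gives an $m$-dimensional subspace of $\mathcal N$ on which $\phi$ and $\psi$ vanish. On it $\|x\|=\|y\|$, so it is the graph $\{(Qy,y):y\in\mathbb R^m\}$ of an isometry. The vanishing of $\phi$ says that $Q^\top AQ=B$. The inclusion in $\mathcal N$ says that $Q^\top W=Z$. ∎

### A.2 Proof of Theorem 2

We direct the finite-dimensional subspaces by inclusion. Then $\theta_V\to\theta$ in the sense of Definition 1.

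**Lemma 9.** *Assume (iii). Let $\theta\in\mathcal M_V$ have coordinates $(X,W)$, and let $Q:V'\to V$ be a linear isometry. Then the model $\theta'\in\mathcal M_{V'}$ with coordinates $(Q^*XQ,Q^*W)$ satisfies $\Omega(\theta')\le\Omega(\theta)$. Equality holds if $Q$ is onto.*

*Proof.* For an isometry $J:V\to\mathcal H$, let $J\theta$ have coordinates $(JXJ^*,JW)$. We first show that $\Omega(J\theta)=\Omega(\theta)$.

Suppose that $JV\perp V$, and put $J_\alpha x=(\cos\alpha)x+(\sin\alpha)Jx$. These maps are isometries on $V$, and $J_\alpha^*J_\beta=\cos(\alpha-\beta)I$. Restrict $\theta$ successively to $J_{j\pi/(2M)}V$ for $j=1,\dots,M$. The result has coordinates $(r^2JXJ^*,rJW)$, where $r=\cos^M(\pi/(2M))\to1$ as $M\to\infty$. By (iii) and lower semicontinuity, $\Omega(J\theta)\le\Omega(\theta)$.

A general $J$ is a composition of two such maps, through a subspace orthogonal to $V+JV$. Applying the inequality also to $J^{-1}$ gives equality.

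Finally, $Q\theta'=\theta_{QV'}$, so $\Omega(\theta')=\Omega(\theta_{QV'})\le\Omega(\theta)$. ∎

**Lemma 10.** *For every $\theta$, $m$ and $\eta>0$, there is $V$ such that*

$$\Lambda_j^\pm(\theta;T)\le\Lambda_j^\pm(\theta_V;T)+\eta\qquad\text{for all }j\le m\text{ and all }T.$$

*Proof.* Choose a self-adjoint $X_0$ with finite spectrum and $\|X-X_0\|\le\eta/2$. In each eigenspace of $X_0$, take the span of the components of $w_1,\dots,w_K$ and of $m$ further orthonormal vectors orthogonal to them. If there is no room for these vectors, take the whole eigenspace. Let $V$ be the sum of these subspaces.

For every $T$, the operator $Y_0=X_0+WTW^*$ commutes with $P_V$. On $V^\perp$ it equals $X_0$, and each of its eigenvalues there also occurs at least $m$ times on $V$. Hence $\mu_j^\pm(Y_0)=\mu_j^\pm(P_VY_0P_V)$ for $j\le m$. Replacing $X_0$ by $X$ changes each side by at most $\eta/2$. ∎

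*Proof of Theorem 2.* Restriction replaces $X+WTW^*$ by its compression to $V$, so (B.1) gives (iv)⇒(iii). Restriction preserves the scores, which gives (iii)⇒(i). The implication (i)⇒(ii) is immediate.

**(ii)⇒(iii).** The three losses are $\max\{0,1-ys\}$, $\log(1+e^{-ys})$ and $(1-ys)^2$. In each case $2\ell(s,1)+\ell(s,-1)$ is convex with a unique minimizer $s_0\neq0$, namely $1$, $\log2$ and $1/3$.

Fix $\theta$ with $\Omega(\theta)<\infty$, and fix $V\ne\{0\}$. For a user $k$, consider all pairs $(x,x')\in V^2$ whose score under $\theta$ is $s_0$. We claim that a polynomial $p$ of degree at most two on $V$ is constant if $p(x)=p(x')$ for all these pairs.

On any affine line in $V$, choose a parameter $t$ for which $\|x-u_k\|_A^2=t^2+\text{const}$, and write $p=p_2t^2+p_1t+p_0$. If $t^2-t'^2=s_0$, the pairs $(t,t')$ and $(-t,-t')$ give $p_2s_0\pm p_1(t-t')=0$. Hence $p_1=p_2=0$, proving the claim.

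By finite dimensionality, finitely many of the pairs have the same property. Their items span $V$, as one sees by taking $p$ linear. Form a data set from such pairs for every user, listing each pair twice with label $1$ and once with label $-1$. Then $\theta$ attains the least possible empirical loss $L_0$.

By (ii), for each $\lambda>0$ there is $\theta_\lambda\in\mathcal M_V$ with objective value at most $L_0+\lambda\Omega(\theta)+\lambda^2$. Therefore $\Omega(\theta_\lambda)\le\Omega(\theta)+\lambda$, and the empirical loss of $\theta_\lambda$ tends to $L_0$ as $\lambda\to0$. So all its scores tend to $s_0$. The chosen scores are injective linear functions of the coefficients of the polynomials $\langle Ax,x\rangle-2\langle w_k,x\rangle$ on $V$. Hence $\theta_\lambda\to\theta_V$, and lower semicontinuity gives (iii).

For $V=\{0\}$, restrict successively to two orthogonal lines.

**(iii)⇒(iv).** It suffices to prove that

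$$\Lambda(\theta')\le\Lambda(\theta)\quad\Longrightarrow\quad\Omega(\theta')\le\Omega(\theta),$$

since we can then set $h(\Lambda)=\sup\{\Omega(\theta'):\Lambda(\theta')\le\Lambda\}$. The restrictions of $\theta'$ converge to $\theta'$, and their profiles are at most $\Lambda(\theta')$. We may therefore assume that $\theta'\in\mathcal M_{V'}$, with $m=\dim V'\ge1$ and coordinates $(X',W')$.

Fix $\varepsilon>0$, and take $V$ from Lemma 10 with $\eta=\varepsilon^2$. Since $t+\varepsilon^2\le(1+\varepsilon)\max\{t,\varepsilon\}$, we get

$$
\frac{\Lambda_j^\pm(\theta';T)}{1+\varepsilon}\le\max\{\Lambda_j^\pm(\theta_V;T),\ \varepsilon\}\qquad\text{for all }j\le m\text{ and all }T.\tag{4}
$$

Choose mutually orthogonal subspaces $E_+,E_-\subset V^\perp$, each of dimension $m+K+1$. On $\hat V=V\oplus E_+\oplus E_-$ put

$$\hat X=X_V+\varepsilon(P_{E_+}-P_{E_-}).$$

The right side of (4) is at most $\mu_j(\pm(\hat X+W_VTW_V^*))$. Hence condition (b) of Theorem 1 holds for $(\hat X,W_V)$ on $\hat V$ and $\big(X'/(1+\varepsilon),\,W'/\sqrt{1+\varepsilon}\big)$ on $V'$. We obtain an isometry $Q:V'\to\hat V$ with

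$$Q^*\hat XQ=\frac{X'}{1+\varepsilon},\qquad Q^*W_V=\frac{W'}{\sqrt{1+\varepsilon}}.$$

Let $\theta^\varepsilon\in\mathcal M_{V'}$ have coordinates $(Q^*X_VQ,Q^*W_V)$. Lemma 9, applied to $\theta_V\in\mathcal M_{\hat V}$, gives $\Omega(\theta^\varepsilon)\le\Omega(\theta_V)\le\Omega(\theta)$. Since $\|\hat X-X_V\|=\varepsilon$, we have $\theta^\varepsilon\to\theta'$ as $\varepsilon\to0$. Lower semicontinuity completes the proof. ∎

### A.3 Proof of Theorem 3

**Sufficiency.** Fix $\theta$ and $V$, and let $E=V+\operatorname{ran}U$. The model $\theta_E$ has ideal points $U$, and its restriction to $V$ is $\theta_V$. On $E=V\oplus(E\ominus V)$ write

$$A_E=\begin{pmatrix}B&BY\\Y^*B&C+Y^*BY\end{pmatrix},\qquad B,C\succ0.$$

The $A$-orthogonal projection of $E$ onto $V$ is $\Pi(x_1,x_2)=(x_1+Yx_2,0)$. Block inversion gives

$$
S(A_E)-S(A_V)=\operatorname{tr}\big(C^{-1}(I+Y^*Y)-I\big)+\log\det C\ \ge\ \log\det(I+Y^*Y).\tag{5}
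$$

The inequality is $t-1\ge\log t$, applied to the eigenvalues of $C^{-1}(I+Y^*Y)$.

The nonzero eigenvalues of $\Pi^*\Pi$ are those of $I+YY^*$. Replace its zero eigenvalues by $1$ to obtain an operator $D$ on $E$ with

$$D\succeq\Pi^*\Pi,\qquad D\succeq I,\qquad\det D=\det(I+Y^*Y).$$

The matrices $G=U^*U$ and $G'=U^*DU$ have equal rank, and $G\preceq G'$. The ratio $\det_+G'/\det_+G$ is the determinant of the compression of $D$ to $\operatorname{ran}U$. By interlacing and $D\succeq I$, it is at most $\det D$. Now (a) and (5) give

$$g(U_V)=g(\Pi U)\le\gamma(G')\le g(U)+c\big(S(A_E)-S(A_V)\big).$$

Since $S(A_E)\le S(A)$ and $R_0(A_V)\le R_0(A)$, we conclude that $\Omega(\theta_V)\le\Omega(\theta)$.

**Necessity.** *Step 1: invariance.* Theorem 2 with $U=0$ shows that $R$ is a nondecreasing function of the numbers $\mu_j^\pm(A-I)$. Lemma 9 with $A=I$ shows that $g(U)=\gamma(U^*U)$ for some $\gamma$.

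If $G\preceq G'$, choose $U$ and $\tilde U$ with orthogonal ranges and Gram matrices $G$ and $G'-G$. Restricting $(I,U+\tilde U)$ to $\operatorname{ran}U$ gives $\gamma(G)\le\gamma(G')$.

*Step 2: the constant.* For a unit vector $e\in\operatorname{ran}U$ and $\delta\ge0$, call

$$U'=\big(I+(\exp(\delta/2)-1)\,e\otimes e\big)U$$

a *stretch of size $\delta$* of $U$. Let $\omega(\delta)\in[0,\infty]$ be the supremum of $g(U')-g(U)$ over all $U$ and all such stretches. The function $\omega$ is nondecreasing by Step 1. It is subadditive, because a stretch can be performed in two stages.

Put $c=\sup_{\delta>0}\omega(\delta)/\delta\in[0,\infty]$. From $\omega(\delta_0)\le\lceil\delta_0/\delta\rceil\,\omega(\delta)$ we obtain

$$\lim_{\delta\downarrow0}\omega(\delta)/\delta=c.\tag{6}$$

If $G=U^*U\preceq G'$ have equal rank, then $G'=U^*DU$ for some $D\succeq I$ on $\operatorname{ran}U$. Stretches along the eigenvectors of $D$ lead from $G$ to $G'$, and their sizes add up to $\log(\det_+G'/\det_+G)$. This proves (a), once we know that $c<\infty$.

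*Step 3: moving one eigenvalue.* Consider metrics with $A-I$ of finite rank. Hold all eigenvalues fixed except one, $a$, and write $R[a]$ for the value of $R$. Let $b$ lie between $1$ and $a$. We claim that

$$R[a]-R[b]\ge\omega(\log\tau),\qquad \tau=\tau(a,b)=1+\frac{(a-b)(b-1)}{b^2}\ge1.\tag{7}$$

In a plane on which $A=\operatorname{diag}(a,1)$, choose a unit vector $v$ with $\langle Av,v\rangle=b$. Then $\|Av\|^2=(a+1)b-a=\tau b^2$. So the $A$-orthogonal projection onto $\mathbb Rv$ sends $e=Av/\|Av\|$ to $\sqrt\tau\,v$.

Given any $U$ and any stretch direction, move them isometrically so that the direction is $e$ and the rest of the range, $E_1=\operatorname{ran}U\ominus\mathbb Re$, lies in $\ker(A-I)$ and is orthogonal to the plane. Let $V$ be the sum of $\mathbb Rv$, $E_1$ and the subspace carrying the fixed eigenvalues different from $1$. Restriction to $V$ replaces $a$ by $b$. It changes the Gram matrix of $U$ exactly as the stretch of size $\log\tau$ does. Condition (iii) now gives (7).

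Apply (7) along a monotone partition $a=a_0,\dots,a_M=b$, and let the mesh tend to zero. The terms $\log\tau(a_{i-1},a_i)$ tend to zero uniformly, and their sum tends to

$$\int_b^a\frac{t-1}{t^2}\,dt=\sigma(a)-\sigma(b).$$

By (6), $R[a]-R[b]\ge c\,(\sigma(a)-\sigma(b))$. In particular $c<\infty$. Moving one eigenvalue at a time shows that $R-cS$ is nondecreasing in the numbers $\mu_j^\pm(A-I)$ when $A-I$ has finite rank.

*Step 4: general metrics.* Let $\mathcal D(A)$ consist of the metrics $A'$ with $A'-I$ of finite rank and $\mu_j^\pm(A'-I)\le\mu_j^\pm(A-I)$ for all $j$. This set is directed, by taking termwise maxima of the eigenvalue lists. It contains every $A_V$. By monotonicity and lower semicontinuity, $R(A)$ and $S(A)$ are the suprema of $R$ and $S$ over $\mathcal D(A)$.

Define $R_0(A)=\sup_{\mathcal D(A)}(R-cS)$. This function is nondecreasing, and $R_0(A)\ge R(I)\ge0$. Suprema of nondecreasing functions on a directed set add, so $R=cS+R_0$. ∎

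### A.4 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* The gain curve of $\theta_V$ is obtained by taking the maximum in (2) over $x\in V$. Thus $\Gamma_{\theta_V}\le\Gamma_\theta$, which gives sufficiency.

Conversely, let $\Omega$ be admissible and suppose that $\Gamma_{\theta'}\le\Gamma_\theta$. We must show that $\Omega(\theta')\le\Omega(\theta)$. As before, we may assume that $\theta'=(A',u')\in\mathcal M_{V'}$, with $m=\dim V'\ge1$. If $u=0$, then $u'=0$ and the two models have the same moments. So assume $u\ne0$, and fix $0<r<1$.

The functions $(1+t)\Gamma_{\theta_V}(t)$ extend continuously to $[0,\infty]$. They increase with $V$ to the continuous, strictly positive function $(1+t)\Gamma_\theta(t)$. By Dini's theorem, some $V$ satisfies

$$(1+t)\big(\Gamma_{\theta_V}(t)-r^2\Gamma_{\theta'}(t)\big)>0\qquad\text{on }[0,\infty].$$

Form the scalar function $\Delta$ of Theorem 1 for $(A_V,w_V)$ on $V$ and $(A',rw')$ on $V'$. The last inequality says that $\Delta(z)>0$ for $z\le0$, and that $-z\Delta(z)$ has a positive limit as $|z|\to\infty$. Hence there are $0<\alpha<\beta$, with both spectra in $(\alpha,\beta)$, such that $\Delta>0$ on $(-\infty,\alpha]$ and $\Delta<0$ on $[\beta,\infty)$.

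Enlarge $V$ by orthogonal eigenspaces for the eigenvalues $\alpha$ and $\beta$, each of dimension $m+1$, keeping the ideal point fixed. The resulting model $\hat\theta$ has the same moments as $\theta_V$, and $\Delta$ is unchanged. The codimension is now at least two.

Condition (c) of Theorem 1 holds. For $z\in(\alpha,\beta)$ its right side is at least $1$ for both signs, and for $z\notin[\alpha,\beta]$ it follows from the sign of $\Delta$. Theorem 1 and Lemma 9 give

$$\Omega(A',ru')\le\Omega(\hat\theta)=\Omega(\theta_V)\le\Omega(\theta).$$

Let $r\to1$. ∎

*Proof of Corollary 6.* (a) By polynomial approximation, $\langle f(A)u,u\rangle$ is a moment regularizer. If $f$ has the stated form, it equals $\int(1+t)\Gamma_\theta(t)\,d\varrho(t)$ and is admissible.

Conversely, assume admissibility. Put $\chi_t(a)=(1+t)/(a+t)$, with $\chi_\infty=1$, and fix positive numbers $a_1=1,a_2,\dots,a_n$. Suppose that $\sum c_i\chi_t(a_i)\ge0$ for all $t$. Apply Theorem 5 to the two models with metric $\operatorname{diag}(a_i)\oplus I$ and

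$$w=\big(\sqrt{\max\{c_i,0\}}\big)_i,\qquad w'=\big(\sqrt{\max\{-c_i,0\}}\big)_i.$$

This gives $\sum c_if(a_i)/a_i^2\ge0$.

The convex cone generated by the vectors $(\chi_t(a_i))_i$ is closed, since they form a compact set with first coordinate $1$. By separation, it contains $(f(a_i)/a_i^2)_i$. Thus the integral formula holds at $a_1,\dots,a_n$ for some measure of mass $f(1)$. Weak compactness of the measures of this mass on $[0,\infty]$ gives one measure that works for all $a$.

The formula makes $f(a)/a^2$ nonincreasing and $f(a)/a$ nondecreasing. For $f(a)=a^p$ this forces $1\le p\le2$. The endpoints correspond to point masses at $0$ and $\infty$. For $1<p<2$, the function $a^{p-2}$ is a positive multiple of $\int_0^\infty t^{p-2}(a+t)^{-1}dt$.

(b) Note that $\Gamma_\theta(0)=\|u\|_A^2$, and that the change of units replaces $\Gamma_\theta(t)$ by $\Gamma_\theta(s^2t)$. Suppose $\Gamma_{\theta'}(0)\le\Gamma_\theta(0)$, with both spectra in $[\alpha,\beta]\subset(0,\infty)$. For $s^2=\beta/\alpha$,

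$$\Gamma_{\theta'}(s^2t)\le\frac{\beta}{\beta+s^2t}\,\Gamma_{\theta'}(0)\le\frac{\alpha}{\alpha+t}\,\Gamma_\theta(0)\le\Gamma_\theta(t).$$

Theorem 5 and invariance give $\Omega(\theta')\le\Omega(\theta)$. ∎

## Appendix B: Background

**B.1 Min–max values.** Each $\mu_j^\pm$ is $1$-Lipschitz in the operator norm and lower semicontinuous under strong convergence. For an orthogonal projection $P$ we have $\mu_j^\pm(PYP)\le\mu_j^\pm(Y)$. For an $n\times m$ isometry $Q$ and $j\le m$ we have $\mu_j(Q^\top YQ)\le\mu_j(Y)$, which is Cauchy interlacing. All of these follow from the min–max formula.

**B.2 Schur complements.** If a symmetric block matrix has an invertible diagonal block, its inertia is the sum of the inertias of that block and of its Schur complement. This is Haynsworth's formula.

**B.3 Orthogonal complements.** Let $q$ be a nondegenerate symmetric form on a finite-dimensional real space. If $\mathcal N$ is the $q$-orthogonal complement of a subspace $\mathcal R$, then

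$$\nu_\pm(q|_{\mathcal N})+\nu_0(q|_{\mathcal N})=\nu_\pm(q)-\nu_\pm(q|_{\mathcal R}).$$

To see this, write $\mathcal R=\mathcal R_1\perp\mathcal R_0$, where $\mathcal R_0$ is the radical of $q|_{\mathcal R}$. The whole space splits as $\mathcal R_1\perp(\mathcal R_0\oplus\mathcal R_0')\perp E$ with a hyperbolic middle summand, and $\mathcal N=\mathcal R_0\perp E$.

**B.4 Witt's theorem** [Wit37]. Let $q$ be a nondegenerate quadratic form of dimension at least three over $\mathbb R(z)$. If its specializations are indefinite for all but finitely many real $z$, then $q$ has a nonzero null vector over $\mathbb R(z)$. Consequently it splits off a hyperbolic plane.
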